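\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem,times}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}_{0T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dBL}{d_{\rm BL}}
\newcommand{\PSB}{P^{\rm SB}}
\newcommand{\eps}{\varepsilon}

\title{Path-Law Error Propagation for Lie Group Schr\"odinger Bridges\\
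without Contraction or Transition Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned Schr\"odinger bridge inherits an error from every stage of its training. For kinetic
dynamics on Lie groups, Zhang, Zhao and Ma bounded the resulting path-law error by a sum of
endpoint, mollification, regression, initialization and discretization terms. Their proof rests
on Birkhoff's contraction theorem, entropy disintegration and differentiation of transition
kernels. We give a self-contained proof that needs none of these. The endpoint factors are the
limit of an increasing iteration clipped to one \emph{fixed} interval, and conservation of mass
shows that the clipping is inactive in the limit. The regression identity follows by computing
the mean of one noise increment in two ways. We recover the path-law bound with the same
constants, together with the underlying scaling theorem, and we halve the four statistical
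coefficients in the control-risk bound.
\end{abstract}

\noindent\textbf{Keywords:} Schr\"odinger bridge, Lie group, Fortet iteration, bridge matching,
innovation process

\section{Introduction}\label{sec:intro}

Rotations and torsion angles take values in Lie groups, and a stochastic model for them can
respect this constraint by forcing only the velocity. Let \(\G\) be a Lie group with Lie algebra
\(\g\simeq\mathbb R^d\), and let \(X_t=(g_t,\xi_t)\) be the canonical process on
\(\Omega=C([0,T],\G\times\g)\). For a drift \(b\), a constant \(\alpha>0\) and a feedback control
\(u\), the kinetic dynamics are
\begin{equation}\label{eq:sde}
\dd g_t=T_eL_{g_t}(\xi_t)\,\dd t,
\qquad
\dd\xi_t=\bigl[b(t,X_t)+\alpha u_t(X_t)\bigr]\dd t+\alpha\,\dd B_t .
\end{equation}
The reference law \(Q\) is the Markov law obtained for \(u=0\). Given measurable observations
\(Y_0=\mathcal O_0(X_0)\) and \(Y_T=\mathcal O_T(X_T)\), the bridge \(\PSB\) solves
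\begin{equation}\label{eq:sb}
\min\bigl\{\KL(P\|Q):\ Y_0\sim\rho_0\text{ and }Y_T\sim\rho_T\text{ under }P\bigr\}.
\end{equation}

Zhang, Zhao and Ma~\cite{zzm} approximate \(\PSB\) by \emph{Reciprocal Conditional-Control Bridge
Matching} (RCCBM). The method fits two endpoint potentials, regresses a control on mollified
conditional teachers, refines that control, and simulates Eq.~\eqref{eq:sde} from an empirical
initial law. Their main theorem \cite[Theorem~3.8]{zzm} propagates the errors of these stages to
the generated path law.

Most of the work behind that theorem lies in two supporting facts. The bridge must be a bounded
two-sided tilt of \(Q\), and the excess matching loss must equal a mean-square control error. The
first is proved in \cite{zzm} by a contraction in Hilbert's projective metric. The second is
proved by differentiating a mixture of transition kernels. We replace both arguments and then
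prove the whole theorem. Beyond basic measure theory and It\^o calculus, we use only Girsanov's
theorem and Pinsker's inequality. No result of \cite{zzm} is invoked.

\paragraph{Contributions}
The simplification has three parts.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item \textbf{Scaling by fixed clipping.} For an endpoint kernel with values in \([m,M]\), we clip
Fortet's map to \([1,M/m]\). Its iterates increase to a solution of the Schr\"odinger system. No
metric, compactness argument or fixed-point theorem is needed.
\item \textbf{Regression without kernels.} The teacher control and the mixture control are drifts
of the same process, so their difference is orthogonal to the past of the path. No transition
density or differentiation under an integral is needed.
\item \textbf{One risk comparison.} The refined control is itself an approximate empirical
minimizer. One inequality therefore covers training and refinement together, with smaller
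constants.
\end{enumerate}

\section{Related Work}\label{sec:related}

We group earlier work by the step of the proof that it concerns.

\paragraph{Solvability of the Schr\"odinger system}
The closest predecessor of our existence argument is that of Fortet~\cite{fortet}, reworked by
Essid and Pavon~\cite{essid} and by L\'eonard~\cite{leonard-fortet}. The order-preserving map, its
mass identity and the idea of truncating it are all Fortet's. His lower cutoff tends to zero,
which accommodates more general kernels but requires a separate proof that the limit does not
vanish \cite[Section~5]{leonard-fortet}. Galichon, Kominers and Weber~\cite{gkw} used monotone
iteration for a finite system with unmatched mass. The contraction approach followed in
\cite{zzm} applies Birkhoff's theorem~\cite{birkhoff} as in Franklin and Lorenz~\cite{franklin}
and Chen, Georgiou and Pavon~\cite{cgp}. M\'erigot and Thibert~\cite{merigot} gave a direct
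contraction estimate in the discrete case. Di Marino and Gerolin~\cite{dimarino} treated bounded
measurable costs by compactness of the entropic transform.

\paragraph{Dual gaps and empirical risk}
Reading optimality off a product density goes back to Csisz\'ar~\cite{csiszar}; see also
\cite{leonard-survey}. The same computation appears for endpoint laws in \cite{zzm} and, for a
semi-dual on path space, in Huang~\cite[Theorem~1]{huang}. Our comparison of empirical and
population risks is the textbook one~\cite{dgl}.

\paragraph{Bridge mixtures and filtering}
Peluchetti~\cite{peluchetti} and Shi et al.~\cite{shi} represented the drift of a bridge mixture
as a conditional mean of bridge drifts. The argument by increments that we use is the one behind
the innovation theorem of nonlinear filtering~\cite{fkk}. Converting drift error into path error
by Girsanov's theorem and Pinsker's inequality is standard; see, for example,
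\cite{pooladian,zzm}.

\paragraph{Position of this work}
The model, the theorem and its five-term decomposition belong to \cite{zzm}, and we know of no
other proof of that theorem. We have not found the fixed-interval version of Fortet's argument in
the literature. The other ingredients are classical, and our contribution is to show that they
suffice.

\section{Methodology}\label{sec:method}

We state the scaling theorem, the regression identity and the error bound in that order.
Table~\ref{tab:notation} lists the notation, and the proofs are in Appendix~\ref{app:proofs}.

\begin{table}[ht]
\centering\small
\caption{Main notation. The factor \(f_T\) is called \(g_T\) in \cite{zzm}.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
\(Q^x\), \(\cR\) & Reference law started at \(x\); law of \((Y_0,Y_T)\) under \(Q\).\\
\(f_0,f_T\) & Endpoint scaling factors.\\
\(P^\beta\), \(P^{\beta,\eps}\) & Tilt of \(Q\) by potentials \(\beta\); its mollified version.\\
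\(v^{z,\eps}\), \(u^{\beta,\eps}\) & Doob controls of the teacher \(Q^{z,\eps}\) and of \(P^{\beta,\eps}\).\\
\(\mathsf S_u(\mu)\) & Law of Eq.~\eqref{eq:sde} with control \(u\) and initial law \(\mu\).\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Observed-endpoint Schr\"odinger system}

\begin{assumption}[Endpoint kernel]\label{ass:kernel}
We have \(\cR=k\cdot(\rho_0\otimes\rho_T)\), where \(0<m\le k\le M<\infty\) almost everywhere.
\end{assumption}

For a pair \(\beta=(\beta_0,\beta_T)\) of bounded measurable functions, set
\(Z(\beta)=\E_Qe^{\beta_0(Y_0)+\beta_T(Y_T)}\) and
\[
P^\beta=\frac{e^{\beta_0(Y_0)+\beta_T(Y_T)}}{Z(\beta)}\,Q,
\qquad
\D(\beta)=\int\beta_0\,\dd\rho_0+\int\beta_T\,\dd\rho_T-\log Z(\beta).
\]
Let \(\Gamma^\beta\) be the law of \((Y_0,Y_T)\) under \(P^\beta\), which is the same tilt applied
to \(\cR\). Adding constants to \(\beta_0\) and \(\beta_T\) changes none of \(P^\beta\),
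\(\Gamma^\beta\) and \(\D(\beta)\), so the centering used in \cite{zzm} plays no role.

\begin{theorem}[Scaling and dual gap]\label{thm:scaling}
Under Assumption~\ref{ass:kernel}, there are measurable functions \(f_0,f_T\) with
\begin{equation}\label{eq:bounds}
\int f_T\,\dd\rho_T=1,\qquad \frac1M\le f_0\le\frac1m,\qquad \frac mM\le f_T\le\frac Mm,
\end{equation}
such that \(\Gamma^*=f_0f_T\,\cR\) is the unique minimizer of \(\KL(\cdot\|\cR)\) among couplings
of \(\rho_0\) and \(\rho_T\), and \(\PSB=f_0(Y_0)f_T(Y_T)\,Q\) is the unique solution of
Eq.~\eqref{eq:sb}. The factors of \(\Gamma^*\) are unique almost everywhere up to reciprocal
scaling. With \(\beta^*=(\log f_0,\log f_T)\), every bounded \(\beta\) satisfies
\begin{equation}\label{eq:gap}
\D(\beta^*)-\D(\beta)=\KL(\Gamma^*\|\Gamma^\beta)=\KL(\PSB\|P^\beta).
\end{equation}
\end{theorem}

This statement contains Theorem~3.2 of \cite{zzm}, with its constants, and the gap identity of
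their Theorem~3.5.

\subsection{Mollified conditional-control matching}

Let \(\kappa_\eps>0\) be a mollifying kernel on the terminal observation space, with base measure
\(\nu_T\), and put \(f^{\beta,\eps}(y')=\int\kappa_\eps(y,y')e^{\beta_T(y)}\,\nu_T(\dd y)\). For a
label \(z=(x_0,y)\), define the probability laws
\begin{gather*}
Q^{z,\eps}=\frac{\kappa_\eps(y,Y_T)}{Z_{z,\eps}}\,Q^{x_0},
\qquad
P^{\beta,\eps}=\frac{e^{\beta_0(Y_0)}f^{\beta,\eps}(Y_T)}{Z_\eps(\beta)}\,Q,\\
\Lambda^{\beta,\eps}(\dd z)=\frac{e^{\beta_0(\mathcal O_0(x_0))+\beta_T(y)}Z_{z,\eps}}{Z_\eps(\beta)}\,
Q_0(\dd x_0)\,\nu_T(\dd y),
\end{gather*}
where \(Z_{z,\eps}\) and \(Z_\eps(\beta)\) are the normalizing constants. The joint law of label
and path is \(\mathbf P(\dd z\,\dd\omega)=\Lambda^{\beta,\eps}(\dd z)\,Q^{z,\eps}(\dd\omega)\).
The constants \(Z_{z,\eps}\) cancel in this product, so integrating out \(z\) gives
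\begin{equation}\label{eq:mixture}
\int Q^{z,\eps}\,\Lambda^{\beta,\eps}(\dd z)=P^{\beta,\eps}.
\end{equation}

A tilt of \(Q\) or \(Q^{x_0}\) with positive density \(F(X_0)H(X_T)\) has \emph{backward factor}
\(h_t(x)=\E_Q[H(X_T)\mid X_t=x]\) and \emph{Doob control} \(\alpha\nabla_\xi\log h_t\). Write
\(v^{z,\eps}\) and \(u^{\beta,\eps}\) for the Doob controls of \(Q^{z,\eps}\) and
\(P^{\beta,\eps}\). For a time density \(\lambda\ge\underline\lambda>0\), the matching loss is
\[
\cL_{\beta,\eps}(u)=\int_0^T\lambda(t)\,
\E_{\mathbf P}\bigl|u_t(X_t)-v_t^{z,\eps}(X_t)\bigr|^2\,\dd t .
\]

The next assumption spells out the standing conventions under which \cite{zzm} performs Doob
transforms, changes measure and forms excess risks.

\begin{assumption}[Well-posed dynamics]\label{ass:dyn}
For the potentials \(\beta\), scales \(\eps\) and controls \(u\) under consideration, It\^o's
formula applies on \([0,T)\) to the backward factors of \(Q^{z,\eps}\) and \(P^{\beta,\eps}\), and
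\(\cL_{\beta,\eps}(u^{\beta,\eps})<\infty\). Eq.~\eqref{eq:sde} is well posed in law, and the
Girsanov exponential that changes the control from \(u^{\beta,\eps}\) to \(u\) is a true
martingale.
\end{assumption}

\begin{proposition}[From matching loss to path law]\label{prop:match}
Under Assumption~\ref{ass:dyn}, the excess loss
\(\Delta=\cL_{\beta,\eps}(u)-\cL_{\beta,\eps}(u^{\beta,\eps})\) satisfies
\begin{equation}\label{eq:excess}
\Delta=\int_0^T\lambda(t)\,\E_{P^{\beta,\eps}}
\bigl|u_t(X_t)-u_t^{\beta,\eps}(X_t)\bigr|^2\,\dd t,
\qquad
\KL\bigl(P^{\beta,\eps}\,\big\|\,\mathsf S_u(P_0^{\beta,\eps})\bigr)
\le\frac{\Delta}{2\underline\lambda}.
\end{equation}
\end{proposition}

The teachers enter the proof only through Eq.~\eqref{eq:mixture} and the fact that each Doob
control is the drift correction of its law.

\subsection{Conditional path-law error propagation}

At sample size \(N\), RCCBM uses a mollification scale \(\eps_N\) and returns potentials
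\(\widehat\beta_N\), a control \(u_{\theta_N}\), an empirical initial law \(\widehat P_{0,N}\) and
a discretized path law \(P^{\theta_N}_{N,\Delta t}\). Put \(P^{(N)}=P^{\widehat\beta_N,\eps_N}\),
\(u_N^*=u^{\widehat\beta_N,\eps_N}\) and \(\cL_N=\cL_{\widehat\beta_N,\eps_N}\). With \(\dBL\) the
bounded-Lipschitz distance of Appendix~\ref{app:tools}, define
\begin{gather*}
\eps_{\rm end}=\KL(\Gamma^*\|\Gamma^{\widehat\beta_N}),\qquad
\eps_{\rm mol}=\dBL(P^{\widehat\beta_N},P^{(N)}),\qquad
\Delta_{\rm ctrl}=\cL_N(u_{\theta_N})-\cL_N(u_N^*),\\
\eps_{\rm init}=\dBL(\widehat P_{0,N},P_0^{(N)}),\qquad
\eps_{\rm disc}=\dBL\bigl(\mathsf S_{u_{\theta_N}}(\widehat P_{0,N}),P^{\theta_N}_{N,\Delta t}\bigr).
\end{gather*}
All error terms are nonnegative and depend on \(N\), which we omit from their notation.

\begin{assumption}[Learning modules]\label{ass:learn}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
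\item \emph{Calibration.} The potential \(\widehat\beta_N\) maximizes an empirical dual
\(\widehat\D_N\), up to \(\eps_{\rm end,opt}\), over a class \(\cB_N\) on which
\(\|\beta_0\|_\infty+\|\beta_T\|_\infty\le C_\beta\) and \(|\widehat\D_N-\D|\le\delta_{\rm end}\).
Some \(\beta^\circ\in\cB_N\) has \(\D(\beta^*)-\D(\beta^\circ)\le\eps_{\rm end,app}\).
\item \emph{Mollification.} Every \(\beta\in\cB_N\) has
\(\|f^{\beta,\eps_N}-e^{\beta_T}\|_\infty\le\delta_{\rm mol}\).
\item \emph{Regression and refinement.} A control \(u_{\rm pre}\) minimizes an empirical loss
\(\widehat\cL_N\), up to \(\eps_{\rm opt}\), over a class \(\cU_N\). The accepted control
\(u_{\theta_N}\in\cU_N\) has
\(\widehat\cL_N(u_{\theta_N})\le\widehat\cL_N(u_{\rm pre})+\delta_{\rm ref}\). Some
\(u^\circ\in\cU_N\) has \(\cL_N(u^\circ)-\cL_N(u_N^*)\le\eps_{\rm app}\). On an event \(E_N\)
whose probability tends to one,
\[
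\sup_{\cU_N}|\widehat\cL_N-\cL_N|\le\eta:=
\eps_{\rm gen}+\eps_{\rm teach}+\tfrac12(\eps_{\rm iw}+\eps_{\rm clip}).
\]
\item \emph{Initialization.} For all \(u\in\cU_N\) and initial laws \(\mu,\mu'\), we have
\(\dBL(\mathsf S_u(\mu),\mathsf S_u(\mu'))\le C_{\rm init}\,\dBL(\mu,\mu')\).
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite[Appendix~B]{zzm} on the four modules, in the quantitative form
used there. In particular, \(E_N\) is the uniform-convergence event on which that paper proves its
risk bound. The four terms of \(\eta\) account for generalization, teacher approximation,
importance weighting and clipping.

\begin{theorem}[RCCBM path-law error propagation]\label{thm:main}
Under Assumptions~\ref{ass:kernel}, \ref{ass:dyn} and~\ref{ass:learn}, on \(E_N\),
\begin{equation}\label{eq:risk}
\Delta_{\rm ctrl}\le\eps_{\rm app}+\eps_{\rm opt}+2\eps_{\rm gen}+2\eps_{\rm teach}
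+\eps_{\rm iw}+\eps_{\rm clip}+\delta_{\rm ref}.
\end{equation}
Whether or not \(E_N\) occurs,
\begin{gather}
\dBL\bigl(\PSB,P^{\theta_N}_{N,\Delta t}\bigr)\le
\sqrt{2\eps_{\rm end}}+\eps_{\rm mol}+\sqrt{\Delta_{\rm ctrl}/\underline\lambda}
+C_{\rm init}\eps_{\rm init}+\eps_{\rm disc},\label{eq:path}\\
\eps_{\rm end}\le\eps_{\rm end,app}+2\delta_{\rm end}+\eps_{\rm end,opt},
\qquad
\eps_{\rm mol}\le2e^{C_\beta}\delta_{\rm mol}.\label{eq:aux}
\end{gather}
If \(\eps_{\rm init}\), \(\eps_{\rm disc}\) and the error terms of Assumption~\ref{ass:learn} tend
to zero in probability, then so does \(\dBL(\PSB,P^{\theta_N}_{N,\Delta t})\).
\end{theorem}

Eq.~\eqref{eq:path} and the convergence statement are exactly those of \cite[Theorem~3.8]{zzm}.
Eq.~\eqref{eq:risk} implies the risk bound of that theorem, in which
\(\eps_{\rm gen},\eps_{\rm teach},\eps_{\rm iw},\eps_{\rm clip}\) have coefficients \(4,4,2,2\).

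\section{Comparison of the Proofs}\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps that change. The Doob transform, the
Girsanov--Pinsker estimate and the closing triangle inequality are common to both proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of the path-law bound.}\label{tab:comparison}
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.31\textwidth}}
\toprule
Step & Proof in \cite{zzm} & Present proof\\
\midrule
Endpoint factors & Hilbert's metric, Birkhoff's theorem, Banach's theorem, identification of the
eigenvalue & One bounded increasing sequence\\[2pt]
Optimality, dual gap & Static identity, lifted to paths by entropy disintegration & One density
identity on both spaces\\[2pt]
Regression & Transition densities, posterior of the label, differentiation under the integral &
Centered Brownian increments\\[2pt]
Control risk & Separate comparisons before and after refinement & One comparison\\
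\bottomrule
\end{tabular}
\end{table}

The proof also makes no use of the kernel envelopes, equicontinuity or uniform integrability
assumed in \cite{zzm}.

\section{Limitations and Future Work}\label{sec:limitations}

Like the original, Theorem~\ref{thm:main} is conditional. It propagates module errors and does not
show that a given network or solver makes them small. The clipped iteration proves existence but
does not give the geometric rate for Sinkhorn's algorithm that contraction provides. That rate is
part of neither Theorem~3.2 nor Theorem~3.8 of \cite{zzm}. It would be useful to know whether a
fixed but nonconstant clipping window can handle kernels that approach zero.

\section{Conclusions}\label{sec:conclusion}

We proved the RCCBM error bound at full strength from two short observations. A function whose
supremum is at most \(M/m\) times its infimum cannot leave \([1,M/m]\) on both sides, and this
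solves the Schr\"odinger system. Two drifts of the same process differ by a term orthogonal to its
past, and this identifies the matching loss. The remaining steps are standard inequalities.

\appendix
\section*{Appendix}
Appendix~\ref{app:tools} fixes conventions and records the classical tools.
Appendix~\ref{app:proofs} proves the three results of Section~\ref{sec:method}.

\section{Technical Details Supporting the Main Text}\label{app:tools}

\paragraph{Distances}
Equip \(\G\times\g\) with the metric \(1\wedge(d_\G(g,g')+|\xi-\xi'|)\), and \(\Omega\) with its
supremum over time. On either space, \(\dBL(P,P')\) is the supremum of \(|\int F\,\dd(P-P')|\)
over \(1\)-Lipschitz functions with \(|F|\le1\). Writing \(\|P-P'\|_1\) for the total mass of
\(|P-P'|\), we have
\begin{equation}\label{eq:pinsker}
\dBL(P,P')\le\|P-P'\|_1\le\sqrt{2\,\KL(P\|P')},
\end{equation}
where the second bound is Pinsker's inequality \cite[Lemma~2.5]{tsybakov}.

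\paragraph{Change of drift}
Brownian motions are taken with respect to the canonical filtration \((\cF_t)\). Girsanov's theorem
\cite[Chapter~VIII]{ry} states the following. Suppose that \(B\) is Brownian under \(P\), and that
a probability law \(P'\) has density
\[
D_0\exp\Bigl(\int_0^Ta_t\cdot\dd B_t-\frac12\int_0^T|a_t|^2\,\dd t\Bigr)
\]
with respect to \(P\), where \(D_0>0\) is \(\cF_0\)-measurable, \(a\) is predictable and
\(\int_0^T|a_t|^2\dd t<\infty\) almost surely. Then \(B-\int_0^\cdot a_t\,\dd t\) is Brownian under
\(P'\).

The path functional \(W_t=\alpha^{-1}\bigl(\xi_t-\xi_0-\int_0^tb(s,X_s)\,\dd s\bigr)\) is Brownian
under \(Q\) and under each \(Q^{x}\). A law carried by paths that satisfy the group equation solves
Eq.~\eqref{eq:sde} exactly when it makes \(W-\int_0^\cdot u_t(X_t)\,\dd t\) Brownian. We include
the usual verification that a Doob control has this property.

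\begin{lemma}[Doob transform]\label{lem:doob}
Let \(P\) be \(Q^{z,\eps}\) or \(P^{\beta,\eps}\), with Doob control \(a\). Under
Assumption~\ref{ass:dyn}, \(W-\int_0^\cdot a_t(X_t)\,\dd t\) is Brownian under \(P\).
\end{lemma}

\begin{proof}
By the Markov property, the density process of \(P\) with respect to \(Q^{x_0}\) or \(Q\) is
\(D_t=F(X_0)h_t(X_t)\). It is a martingale, so the finite-variation part of its It\^o expansion
vanishes. Only \(\xi\) carries noise, which leaves \(\dd D_t=D_t\,a_t(X_t)\cdot\dd W_t\) on
\([0,T)\). Paths are continuous, so \(\cF_{T-}=\cF_T\) and \(D_t\to D_T>0\) as \(t\uparrow T\). A
stochastic exponential with a positive limit has \(\int_0^T|a_t(X_t)|^2\dd t<\infty\), and
Girsanov's theorem applies.
\end{proof}

\section{Theoretical Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:scaling}}

\paragraph{Existence of the factors}
Change \(k\) on a null set so that \(m\le k\le M\) everywhere, and put \(C=M/m\). Let
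\[
\K f(y_0)=\int k(y_0,y)f(y)\,\rho_T(\dd y),\qquad
\K^*f(y_T)=\int k(y,y_T)f(y)\,\rho_0(\dd y).
\]
For measurable \(f\) with values in \([1,C]\), define Fortet's map \(\Phi f=1/\K^*(1/\K f)\). It
preserves order, because it contains two reciprocals. The bounds on \(k\) and Fubini's theorem give
\begin{equation}\label{eq:fortet}
\sup\Phi f\le C\inf\Phi f,
\qquad
\int\frac{f}{\Phi f}\,\dd\rho_T=\int f\,\K^*\Bigl(\frac1{\K f}\Bigr)\dd\rho_T
=\int\frac{\K f}{\K f}\,\dd\rho_0=1 .
\end{equation}
Start from \(f^{(0)}=1\) and iterate \(f^{(n+1)}=\min\{C,\max\{1,\Phi f^{(n)}\}\}\). Since
\(f^{(1)}\ge f^{(0)}\), the sequence increases pointwise to a function \(f\) with values in
\([1,C]\). Bounded convergence, applied to \(\K\) and then to \(\K^*\), gives
\[
f=\min\{C,\max\{1,\Phi f\}\}.
\]
If \(\Phi f\ge1\) everywhere, then \(f\le\Phi f\) everywhere. Otherwise \(\inf\Phi f<1\), so
\(\Phi f<C\) everywhere by Eq.~\eqref{eq:fortet}, and then \(f\ge\Phi f\) everywhere. In both cases
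\(f/\Phi f-1\) has one sign, and its integral is zero by Eq.~\eqref{eq:fortet}. Hence \(f=\Phi f\)
almost everywhere.

Set \(f_T=f/\int f\,\dd\rho_T\) and \(f_0=1/\K f_T\). Then \(f_0\,\K f_T=1\) and
\(f_T\,\K^*f_0=f/\Phi f=1\) almost everywhere, so \(f_0f_T\,\cR\) has marginals \(\rho_0\) and
\(\rho_T\). The bounds \(1\le f\le C\) and \(m\le\K f_T\le M\) give Eq.~\eqref{eq:bounds}.

\paragraph{Optimality and the dual gap}
Let \(P\) be feasible for Eq.~\eqref{eq:sb} and let \(\beta\) be bounded. The function
\(\log(\dd P^\beta/\dd Q)\) is bounded and has \(P\)-mean \(\D(\beta)\). Therefore
\begin{equation}\label{eq:pyth}
\KL(P\|Q)=\KL(P\|P^\beta)+\D(\beta),
\end{equation}
where both sides may be infinite. The law \(P^{\beta^*}=f_0(Y_0)f_T(Y_T)\,Q\) is feasible. Taking
\(\beta=\beta^*\) shows that it is the unique minimizer, with value \(\D(\beta^*)\). Taking
\(P=P^{\beta^*}\) then gives \(\KL(\PSB\|P^\beta)=\D(\beta^*)-\D(\beta)\). The same lines, with
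\((\Gamma,\cR,\Gamma^\beta)\) in place of \((P,Q,P^\beta)\), prove the static claims and complete
Eq.~\eqref{eq:gap}.

If \(\tilde f_0,\tilde f_T\) are other positive factors of \(\Gamma^*\), then
\((\tilde f_0/f_0)(y_0)=(f_T/\tilde f_T)(y_T)\) for \(\rho_0\otimes\rho_T\)-almost every pair. By
Fubini's theorem both sides equal one constant. \qed

\subsection{Proof of Proposition~\ref{prop:match}}

Write \(P=P^{\beta,\eps}\), and abbreviate
\[
u_t^*=u_t^{\beta,\eps}(X_t),\qquad v_t=v_t^{z,\eps}(X_t),\qquad
\delta_t=u_t(X_t)-u_t^*,\qquad e_t=v_t-u_t^* .
\]
By Lemma~\ref{lem:doob}, \(B=W-\int_0^\cdot u^*_t\,\dd t\) is Brownian under \(P\), and
\(B^z=W-\int_0^\cdot v_t\,\dd t\) is Brownian under \(Q^{z,\eps}\).

\paragraph{Orthogonality}
Since \(\cL_{\beta,\eps}(u^{\beta,\eps})<\infty\) and \(\lambda\ge\underline\lambda\), we have
\(e\in L^2(\dd t\otimes\mathbf P)\). For \(s<t\) and \(A\in\cF_s\), Eq.~\eqref{eq:mixture} gives
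\[
\E_{\mathbf P}\Bigl[\mathbf 1_A\int_s^te_r\,\dd r\Bigr]
=\E_P\bigl[\mathbf 1_A(B_t-B_s)\bigr]
-\int\E_{Q^{z,\eps}}\bigl[\mathbf 1_A(B^z_t-B^z_s)\bigr]\,\Lambda^{\beta,\eps}(\dd z)=0 .
\]
The rectangles \((s,t]\times A\) form a \(\pi\)-system that contains \((0,T]\times\Omega\) and
generates the predictable \(\sigma\)-field \(\mathcal P\) of the path. Thus
\(\E[e\mid\mathcal P]=0\) under the probability measure \(T^{-1}\dd t\otimes\mathbf P\). Both
\(\delta\) and \(\lambda\) are \(\mathcal P\)-measurable, so
\[
\E\bigl[\lambda|\delta-e|^2\bigm|\mathcal P\bigr]
=\lambda|\delta|^2+\E\bigl[\lambda|e|^2\bigm|\mathcal P\bigr].
\]
As \(\delta_t-e_t=u_t(X_t)-v_t\), integrating proves the identity in Eq.~\eqref{eq:excess}.

\paragraph{Relative entropy}
We may assume \(\Delta<\infty\), so that
\(\E_P\int_0^T|\delta_t|^2\dd t\le\Delta/\underline\lambda<\infty\). Let
\(\mathcal E=\exp\bigl(\int_0^T\delta_t\cdot\dd B_t-\frac12\int_0^T|\delta_t|^2\dd t\bigr)\). By
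Assumption~\ref{ass:dyn} and Girsanov's theorem, \(\mathcal E\cdot P\) has initial law \(P_0\) and
solves Eq.~\eqref{eq:sde} with control \(u\). It therefore equals \(\mathsf S_u(P_0)\). The
stochastic integral has mean zero, whence
\[
\KL\bigl(P\|\mathsf S_u(P_0)\bigr)=-\E_P\log\mathcal E
=\frac12\E_P\int_0^T|\delta_t|^2\,\dd t\le\frac{\Delta}{2\underline\lambda}.
\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

Fix the training data, so that all learned objects are deterministic.

\paragraph{Control and endpoint risks}
By Assumption~\ref{ass:learn}(c),
\(\widehat\cL_N(u_{\theta_N})\le\widehat\cL_N(u^\circ)+\eps_{\rm opt}+\delta_{\rm ref}\). Hence, on
\(E_N\),
\[
\cL_N(u_{\theta_N})\le\cL_N(u^\circ)+2\eta+\eps_{\rm opt}+\delta_{\rm ref}
\le\cL_N(u_N^*)+\eps_{\rm app}+2\eta+\eps_{\rm opt}+\delta_{\rm ref},
\]
which is Eq.~\eqref{eq:risk}. In the same way, Assumption~\ref{ass:learn}(a) gives
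\(\D(\widehat\beta_N)\ge\D(\beta^\circ)-2\delta_{\rm end}-\eps_{\rm end,opt}\). Since
\(\eps_{\rm end}=\D(\beta^*)-\D(\widehat\beta_N)\) by Eq.~\eqref{eq:gap}, the first bound in
Eq.~\eqref{eq:aux} follows.

\paragraph{Mollification}
Put \(\beta=\widehat\beta_N\) and \(w=f^{\beta,\eps_N}(Y_T)\,e^{-\beta_T(Y_T)}\). Then
\(|w-1|\le e^{C_\beta}\delta_{\rm mol}\) and \(\dd P^{(N)}/\dd P^\beta=w/\bar w\), where
\(\bar w=\E_{P^\beta}w\). Thus
\[
\eps_{\rm mol}\le\E_{P^\beta}\Bigl|\frac w{\bar w}-w\Bigr|+\E_{P^\beta}|w-1|
=|1-\bar w|+\E_{P^\beta}|w-1|\le2e^{C_\beta}\delta_{\rm mol}.
\]

\paragraph{Path law}
Apply the triangle inequality for \(\dBL\) to the six laws
\[
\PSB,\quad P^{\widehat\beta_N},\quad P^{(N)},\quad
\mathsf S_{u_{\theta_N}}(P_0^{(N)}),\quad \mathsf S_{u_{\theta_N}}(\widehat P_{0,N}),\quad
P^{\theta_N}_{N,\Delta t}.
\]
The first distance is at most \(\sqrt{2\eps_{\rm end}}\), by Eqs.~\eqref{eq:gap}
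and~\eqref{eq:pinsker}. The third is at most \(\sqrt{\Delta_{\rm ctrl}/\underline\lambda}\), by
Eqs.~\eqref{eq:excess} and~\eqref{eq:pinsker}. The fourth is at most
\(C_{\rm init}\eps_{\rm init}\), by Assumption~\ref{ass:learn}(d). The second and fifth are
\(\eps_{\rm mol}\) and \(\eps_{\rm disc}\) by definition. This proves Eq.~\eqref{eq:path}.

Finally, suppose that the module errors tend to zero in probability. The probability of \(E_N\)
tends to one, so Eqs.~\eqref{eq:risk} and~\eqref{eq:aux} show that each term on the right of
Eq.~\eqref{eq:path} tends to zero in probability. \qed

\end{document}
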